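\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Sequential Ensemble Targets:\\ Minimizing One-Step Estimation Bias via Stopping Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble Q-learning controls the bias of its target through the number of approximators that the target consults. Wang, Lin and Zhang proposed to adapt this number by feedback. We determine how small an adaptive ensemble size can make the bias of the one-step target. The target may draw any number of approximators, whose errors are conditionally centered and sub-Gaussian with known scale $\sigma$. Its mean ensemble size is at most $m\ge4$ and its mean squared error is at most $v$. Put $K=mv/\sigma^2$. With $A$ actions and $K\ge C\ln A$, the least worst-case bias is
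\[
\sqrt v\,\exp\big(-\Theta(K/\ln A)\big).
\]
The upper bound allows heterogeneous errors with arbitrary correlation across actions, and the lower bound holds already for independent Gaussian errors. For two actions with such Gaussian errors, the exponent is $(\sqrt{\pi e/2}+o(1))K$ as $m,K\to\infty$. Feedback is necessary for this exponential decay: a fixed size leaves a bias of at least $\sqrt v/(32K)$, and a random size that ignores the approximators has exponent $O(K/\ln K)$. We also construct an exactly unbiased target that uses at most four approximators on average and has finite variance for all action values, including ties.
\end{abstract}

\section{Introduction}

The Q-learning target takes a maximum over estimated action values, so centered approximation errors turn into overestimation \cite{thrun}. Ensemble methods counter this by combining several approximators, for example through an average \cite{avg} or a minimum \cite{maxmin,redq}. The bias that remains depends on the ensemble size, the error distribution and the gaps between actions, and it can have either sign. Wang, Lin and Zhang \cite{adaeq} therefore argued that the size should respond to feedback. They bounded the bias of the max-min target under independent uniform errors, and their method AdaEQ moves the size up or down according to Monte Carlo measurements. They left correlated errors, and a principled choice of their tolerance parameter, to future work. Their proposal raises a more basic question: ``\textit{How small can the estimation bias be made by adapting the ensemble size, and is feedback needed to get there?}''

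We study this question for the one-step target, which is also the setting of the bounds in \cite{adaeq}. The target reads approximators one at a time, decides from what it has read when to stop, and outputs any function of what it has seen. It pays for its mean ensemble size $m$ and its mean squared error $v$. We assume an unlimited supply of approximators with conditionally centered sub-Gaussian errors of known scale $\sigma$. The feedback comes from the approximators themselves, so no Monte Carlo returns are used.

The main contribution is a matching upper bound and lower bound. With $A$ actions, $m\ge4$ and $K=mv/\sigma^2\ge C\ln A$, the least worst-case bias is $\sqrt v\exp(-\Theta(K/\ln A))$ (Theorem~\ref{thm:general}). Correlation across actions and heterogeneity across approximators change the exponent by at most a constant factor. For two actions with independent Gaussian errors we find the limiting constant, which is attained by a one-standard-error stopping rule (Theorem~\ref{thm:two}). No fixed size, and no size randomized without feedback, gives exponential decay in $K$ (Proposition~\ref{prop:open}). Finally, the bias can be removed entirely if the variance may grow slightly faster than the logarithm of the inverse action gap (Theorem~\ref{thm:exact}).

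\textbf{Related Work.} Double Q-learning \cite{double} and its ensemble version \cite{ebql} separate the selection of an action from its evaluation. Other methods interpolate between overestimation and underestimation by two-sample tests \cite{waltz} or by adaptive aggregation \cite{aea}. These targets use a bounded number of approximators. In that case the larger of two Gaussian means has no unbiased estimator \cite{bc,hp}, and reducing the bias to zero makes the variance diverge \cite{ds}.

Random sample sizes escape this obstruction. Bernoulli factories \cite{ko} give bounded unbiased estimators of a large class of continuous functions, but a finite mean sample size forces differentiability \cite{np}. The closest work is randomized multilevel Monte Carlo \cite{giles,mcleish,rg,bg}. The guarantees that we know for a maximum of means either control near-ties by an assumption \cite{gg} or give only moments of order below two \cite{sw}. Without such an assumption, the standard multilevel analysis gives a bias of $\sqrt v\exp(-c\sqrt{K/\ln A})$; see Section~\ref{sec:example}. Theorem~\ref{thm:general} removes the square root and shows that no stopping rule does better. Adaptive inner sample sizes appear in \cite{gh}, where extra samples are spent near the singularity. Our rules spend them when the data point away from it.

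We borrow several ideas: random truncation \cite{mcleish,rg}, evaluation on fresh data \cite{double}, sequential testing \cite{wald}, penalized choice of a smoothing parameter \cite{lepski}, and rarely changing a randomized leader \cite{dart}. The two-action rule conditions on the endpoint of a path, as in \cite{gms}. It stops at the square-root boundary whose critical role for mean exit times was found in \cite{breiman,shepp}. The lower bounds start from the change-of-measure argument of \cite{cr}.

\section{Impact of Adaptivity on Estimation Bias}

\subsection{Ensemble Targets with a Stopping Rule}

Consider a transition with reward $r$ and next state $s'$ in a Markov decision process with discount factor $\gamma$. There are $A\ge2$ actions at $s'$, with true values $\mu\in\mathbb R^A$. Write
\[
\mu^*=\max_a\mu(a),\qquad \Delta(a)=\mu^*-\mu(a).
\]
The $i$-th approximator reports $Q^i=\mu+e^i\in\mathbb R^A$. We use two error models, and $\mu$ is arbitrary in both.
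\begin{itemize}
\item In the \emph{Gaussian model} $\cG$, all $e^i(a)$ are independent $\mathcal N(0,\sigma^2)$ variables.
\item The \emph{heterogeneous model} $\cH\supset\cG$ contains every error process with
\begin{equation}\label{eq:subg}
\E\big[\exp(\lambda e^i(a))\mid e^1,\dots,e^{i-1}\big]\le \exp(\lambda^2\sigma^2/2)\qquad\text{for all } i,\ a\text{ and }\lambda\in\mathbb R.
\end{equation}
\end{itemize}
In $\cH$ the dependence across actions is unrestricted, and the error law may change with $i$ and with the past. The uniform errors $\mathcal U(-\tau_i,\tau_i)$ of \cite{adaeq} are included whenever $\sigma\ge\sup_i\tau_i$.

\textbf{Rules and their cost.} A \emph{rule} reads $Q^1,Q^2,\dots$ in order and may use independent random numbers. It stops at a stopping time $M\ge1$, the ensemble size, and outputs a number $T$. The target $r+\gamma T$ has estimation bias $\gamma(\E T-\mu^*)$, and we omit the factor $\gamma$. A rule is \emph{$(m,v)$-feasible} in a model if, throughout that model,
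\[
\E M\le m,\qquad \E(T-\mu^*)^2\le v .
\]
The rule may depend on $A,\sigma,m,v$. Its \emph{worst-case bias} is $\sup|\E T-\mu^*|$ over the model. Let $\eps_\cG(m,v)$ and $\eps_\cH(m,v)$ be the infima of the worst-case bias over feasible rules, and put
\[
K=mv/\sigma^2 .
\]
The letters $c$ and $C$ denote positive universal constants whose values may change.

\subsection{An Illustrative Example}\label{sec:example}

The following informal calculation explains the rates. Take two actions with an unknown gap $\Delta$.

(I) About $\sigma^2/\Delta^2$ approximators are needed to tell the actions apart. With fewer, the usual targets cannot avoid a bias of order $\Delta$ both at this gap and at a tie.

(II) It is enough to read that many approximators with probability $\Delta^2/v$, and to divide the resulting correction by this probability. The variance is then of order $v$. The mean cost is $\sigma^2/v$, whatever $\Delta$ is. A budget $m$ thus pays for about $K$ dyadic scales of $\Delta$, which suggests a bias of $e^{-cK}$.

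(III) At a tie, however, every scale contributes noise. With $L$ scales, both the cost and the variance are multiplied by $L$. For $A$ actions the standard bound has an additional factor $\ln A$, so that $K$ is of order $L^2\ln A$. This is the borderline case of multilevel Monte Carlo \cite{giles}, and it gives $L\asymp\sqrt{K/\ln A}$.

(IV) The noise can be suppressed by making a correction only after a gap has been confirmed. A sequential test does this cheaply, because at a tie it gives up early.

Step (IV) uses feedback, and the next result shows that it must.

\begin{proposition}\label{prop:open}
Let a rule be $(m,v)$-feasible in $\cG$, with $K\ge2$ and worst-case bias $\eps$.
\begin{itemize}
\item[(i)] If $M\le N$ always, where $N\ge m$, then $\eps\ge\sigma^2/(32N\sqrt v)$. For a fixed size $M=m$ this reads $\eps\ge\sqrt v/(32K)$.
\item[(ii)] If $M$ is determined by the rule's random numbers alone, then $\eps\ge\sqrt v\exp(-CK/\ln K)$.
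\end{itemize}
\end{proposition}

Part (i) is a simple quantitative form of the classical obstruction \cite{bc,ds,hp}. Both parts are proved in Appendix~\ref{app:open}.

\section{Sequential Ensemble Targets}

\subsection{Matching Bounds on Estimation Bias}

\textbf{The case with two actions and Gaussian errors.} Here the exponent can be found exactly.

\begin{theorem}\label{thm:two}
For $A=2$, as $\min(m,K)\to\infty$,
\[
\eps_\cG(m,v)=\sqrt v\,\exp\Big(-\big(\sqrt{\pi e/2}+o(1)\big)K\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:two}. The rule that attains the exponent reads a first batch and then continues with a small probability that depends on the observed gap. It stops when the two sample means come within about \emph{one standard error} of each other, when they are very clearly separated, or when it reaches a cap on the size. The constant $\sqrt{\pi e/2}\approx2.07$ equals $1/\E(g^2-1)_+$ for a standard normal $g$.

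\textbf{The general case with correlated and heterogeneous errors.} With many actions, the only change in the exponent is a factor of order $\ln A$.

\begin{theorem}\label{thm:general}
There are universal constants $c,C>0$ such that, for all $A\ge2$, $m\ge4$ and $K\ge C\ln A$,
\[
\sqrt v\,\exp\Big(-\frac{CK}{\ln A}\Big)\ \le\ \eps_\cG(m,v)\ \le\ \eps_\cH(m,v)\ \le\ \sqrt v\,\exp\Big(-\frac{cK}{\ln A}\Big).
\]
The upper bound is attained by Algorithm~\ref{alg}, which also satisfies $\E T\le\mu^*$ throughout $\cH$.
\end{theorem}

The proof is in Appendices~\ref{app:lower} and~\ref{app:upper}. As an example, allow a mean squared error $v=\sigma^2\ln A$, the order incurred by the plain maximum of one approximator. Then a mean ensemble size of order $\ln(1/\alpha)$ is necessary and sufficient for a bias of $\alpha\sqrt v$, for small $\alpha$ and any number of actions.

\textbf{Exactly zero bias.} The lower bound rules out zero bias with uniform bounds on both the mean size and the variance. It is possible once the variance bound depends on the instance. Let $\Delta_{\min}$ be the smallest \emph{positive} gap, with $\Delta_{\min}=\infty$ if all actions tie.

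\begin{theorem}\label{thm:exact}
For every $\eta\in(0,1]$ there is a rule, depending only on $A,\sigma,\eta$, such that throughout $\cH$,
\[
\E T=\mu^*,\qquad \E M\le4,\qquad
\operatorname{Var}T\le C_\eta\,\sigma^2\ln A\,\Big[\ln\Big(e+\frac{\sigma^2\ln A}{\Delta_{\min}^2}\Big)\Big]^{1+\eta},
\]
where $C_\eta$ depends only on $\eta$.
\end{theorem}

In particular, the variance is finite when several actions are optimal, although the maximum is not differentiable there. The proof is in Appendix~\ref{app:exact}, which also shows that the power $1+\eta$ cannot be replaced by a power below one.

\subsection{Implementation}\label{sec:alg}

Algorithm~\ref{alg} keeps a current action and examines it at finer and finer levels. Fix an integer $n_0\ge1$, and let
\[
n_l=4^ln_0,\qquad \delta_l=\sigma/\sqrt{n_l}.
\]
A \emph{batch} at level $l$ is the average of $n_l$ approximators that have not been read before. There are two subroutines.

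\textbf{Selection of a candidate.} $\textsc{Select}(l)$ reads a batch $X$. For $k=0,1,2,\dots$ it draws an action $b_k$ with probabilities proportional to $\exp(2^kX(a)/\delta_l)$. It then reads a second batch $X'$ and returns the $b_k$ that maximizes
\[
X'(b_k)-8\cdot2^k\delta_l ,
\]
taking the smallest $k$ in a tie. Given $X'$, only finitely many $k$ can win.

\textbf{Feedback-based confirmation.} $\textsc{Duel}(a,b,l)$ has a budget $B_l\ge2$, which is a power of two. In rounds $j=1,2,4,\dots,B_l/2$, it averages $j$ new batches into a vector $X$. If $X(b)-X(a)<5\delta_l$, it stops and \emph{keeps} $a$. If no round keeps $a$, it \emph{rejects} $a$.

\begin{algorithm}[h]
\caption{Sequential ensemble target}\label{alg}
\begin{algorithmic}[1]
\State Input: $n_0$, last level $L\le\infty$, budgets $B_l$, probabilities $1\ge p_1\ge p_2\ge\dots>0$
\State Draw a depth $D\le L$ with $\PP(D\ge l)=p_l$ for $1\le l\le L$
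\State $a_0\gets\textsc{Select}(0)$; read a batch $X$ at level $0$; $T\gets X(a_0)$
\For{$l=1,\dots,D$}
\State $b\gets\textsc{Select}(l)$
\If{$\textsc{Duel}(a_{l-1},b,l)$ rejects $a_{l-1}$}
\State $a_l\gets\textsc{Select}(l)$, by a new call
\State Read a batch $X$ at level $l$; $T\gets T+\big(X(a_l)-X(a_{l-1})\big)/p_l$
\Else
\State $a_l\gets a_{l-1}$
\EndIf
\EndFor
\State Return the target $r+\gamma T$
\end{algorithmic}
\end{algorithm}

For Theorem~\ref{thm:general} we take $n_0=\lfloor m/4\rfloor$, $L\asymp K/\ln A$, $p_l\asymp4^{-l}/L$ and $B_l\asymp1+L/\ln A$. The key estimate is that the expected number of replacements and the sum $\sum_l\E\Delta(a_l)^2/\delta_l^2$ are both $O(\ln A)$, however large $L$ is. The factor $\ln A$ is thus paid once, and not at every level.

\textbf{Remark.} The ensemble size is small on average but occasionally very large. Proposition~\ref{prop:open}(i) shows that this is unavoidable. The model therefore suits approximators that can be generated on demand, such as bounded sampled backups from a simulator. It does not describe a small stored pool of networks. An error shared by all approximators cannot be distinguished from $\mu$, and if one is present our results apply with that error included in $\mu$.

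\section{Conclusion}

For a one-step target with an unlimited supply of conditionally centered sub-Gaussian approximators, the least worst-case bias decays exponentially in $K/\ln A$. This supports the thesis of \cite{adaeq} that the ensemble size should be adapted by feedback, since neither fixed nor blindly randomized sizes achieve exponential decay in $K$. Our rules differ from AdaEQ in that they use a stopping time within each target and reweight what they observe.

Several questions remain. We have identified the constant in the exponent only for two actions. The lower bounds use Gaussian errors and need not hold for a known error law with discontinuous density. We have not optimized the constants of Algorithm~\ref{alg} or tested it experimentally, and we make no claim about the sample complexity of the full Q-learning iteration.

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{The Proof of Theorem \ref{thm:two}}\label{app:two}

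Let $g$ be a standard normal variable and $\varphi$ its density. Define $\cL u=\frac12u''-\frac z2u'+u$.

\begin{lemma}\label{lem:ito}
Let $S_t$ be a standard Brownian motion, $z_t=S_t/\sqrt t$, and $M\ge1$ a stopping time with finite mean. Let $u\ge0$ be $C^1$ and piecewise $C^2$, with $\E u(g)<\infty$. If $\cL u\le C_0-k$ for a constant $C_0\ge0$ and a function $k\ge0$, then
\[
\E[Mu(z_M)]+\E\int_0^Mk(z_t)\,dt\le C_0\E M .
\]
\end{lemma}

\begin{proof}
By It\^o's formula, $tu(z_t)$ has drift $\cL u(z_t)$. Start at a time $t_*\in(0,1)$, localize, and apply Fatou's lemma. This gives the claim with the integral starting at $t_*$ and an extra term $t_*\E u(g)$ on the right. Let $t_*\to0$.
\end{proof}

One solution of $\cL u=0$ is $z^2-1$. Let $\omega$ be the solution with $\omega(1)=-1$ and $\omega'(1)=0$. Their Wronskian is $(z^2-1)\omega'-2z\omega=2\varphi(1)/\varphi(z)$. Hence, for $z>1$,
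\begin{equation}\label{eq:wr}
\Big(\frac{\omega}{z^2-1}\Big)'=\frac{2\varphi(1)}{\varphi(z)(z^2-1)^2}>0,\qquad
\Big(\frac{1+\omega}{z^2-1}\Big)'=\frac{2(\varphi(1)-z\varphi(z))}{\varphi(z)(z^2-1)^2}\ge0 .
\end{equation}
The second ratio tends to $0$ as $z\downarrow1$. Together with l'H\^opital's rule, this gives
\begin{equation}\label{eq:om}
1+\omega\ge0\ \text{ on }[1,\infty),\qquad \omega(z)\sim\frac{2\varphi(1)}{z^3\varphi(z)}\quad(z\to\infty).
\end{equation}

Rescale so that $\sigma^2=2$. Put $\nu=(\mu(1)+\mu(2))/2$ and $\theta=(\mu(1)-\mu(2))/2$, so that $\mu^*=\nu+|\theta|$. The half-sum and half-difference of the coordinates of $Q^i$ are independent, with laws $\mathcal N(\nu,1)$ and $\mathcal N(\theta,1)$. Join the partial sums of the half-differences by independent Brownian bridges. The result is a Brownian motion $S_t$ with drift $\theta$, and we set $z_t=S_t/\sqrt t$. Since $mv=2K$, the claimed exponent is $mv/(4\varphi(1))$.

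\medskip\noindent\textbf{Lower bound.} Take a feasible rule with worst-case bias at most $\eps>0$. Set $\nu=0$ and regard the half-sums as part of the rule's random numbers. Write $\E_0$ for expectation at $\theta=0$. The likelihood ratio at time $M$ of the equal mixture of the drifts $\pm\theta$ is
\[
\Lambda_\theta=\cosh(sz)e^{-s^2/2},\qquad s=\theta\sqrt M,\quad z=z_M .
\]
For $\theta>0$, feasibility and the bias bound give
\begin{equation}\label{eq:basic}
\theta-2\eps\le\E_0[T(\Lambda_\theta-1)],\qquad \E_0T^2\le v,\qquad \E_0[T^2\Lambda_\theta]\le(\sqrt v+\theta)^2 .
\end{equation}
For $\Gamma\ge2$, split $\Lambda_\theta-1=(\min(\Lambda_\theta,\Gamma)-1)+(\Lambda_\theta-\Gamma)_+$.

The first part is at most $\Gamma$ in absolute value, and at most $s^2(1+|z|)^2$ when $s(1+|z|)\le1$. Therefore
\begin{equation}\label{eq:small}
\int_0^\infty|\min(\Lambda_\theta,\Gamma)-1|\,\frac{d\theta}{\theta^2}\le(1+\Gamma)\big(\sqrt M+|S_M|\big).
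\end{equation}
By Wald's identity $\E_0S_M^2=\E_0M$, the right side has $L^2$ norm at most $2(1+\Gamma)\sqrt m$.

For the second part, let $q(\theta)=\E_0(\Lambda_\theta-\Gamma)_+$. Then
\[
\int_0^\infty q(\theta)\frac{d\theta}{\theta^3}=\E_0[MG(z_M)],\qquad
G(z)=\int_0^\infty\big(\cosh(sz)e^{-s^2/2}-\Gamma\big)_+\frac{ds}{s^3}.
\]
We have $G(z)=0$ for $z^2\le2\ln\Gamma$. The integrand also vanishes for $s\le1/|z|$. So, uniformly in $\Gamma\ge2$,
\[
G(z)\le\frac{e^{z^2/2}}2\int_{1/|z|}^\infty e^{-(s-|z|)^2/2}\frac{ds}{s^3}\sim\frac1{2|z|^3\varphi(z)}\qquad(|z|\to\infty).
\]
Let $W(z)=1+\omega(|z|)$ for $|z|\ge1$ and $W(z)=0$ otherwise. This function is nonnegative and $C^1$, has $\E W(g)<\infty$ by \eqref{eq:om}, and satisfies $\cL W=\1\{|z|>1\}$. Fix $\eta>0$. By \eqref{eq:om}, we can choose $\Gamma$ so large that $G\le(1+\eta)W/(4\varphi(1))$ everywhere. Lemma~\ref{lem:ito} then yields
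\begin{equation}\label{eq:large}
\int_0^\infty q(\theta)\frac{d\theta}{\theta^3}\le\frac{(1+\eta)m}{4\varphi(1)} .
\end{equation}

We may assume that $\ell=\ln(\eta\sqrt v/\eps)$ is positive. For $\theta\le\eta\sqrt v$, the Cauchy--Schwarz inequality gives $\E_0[T(\Lambda_\theta-\Gamma)_+]\le(1+\eta)\sqrt{vq(\theta)}$. Integrate the first inequality of \eqref{eq:basic} against $d\theta/\theta^2$ over $[\eps,\eta\sqrt v]$. By \eqref{eq:small}, \eqref{eq:large} and Cauchy--Schwarz again,
\[
\ell-2\le2(1+\Gamma)\sqrt{mv}+(1+\eta)^{3/2}\sqrt{\frac{\ell\,mv}{4\varphi(1)}} .
\]
Thus $\ell\le((1+\eta)^3+o(1))\,mv/(4\varphi(1))$. Since $\eta$ is arbitrary, the lower bound follows.

\medskip\noindent\textbf{Upper bound.} Fix $\eta\in(0,1/2)$ and set
\[
R=(mv)^{1/4},\quad \lambda=\frac{1+\eta}v,\quad \ell=\frac{1-2\eta}{1+\eta}\cdot\frac{mv}{4\varphi(1)},\quad t_0=\lceil\eta m\rceil,\quad t_1=t_0e^{2\ell}.
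\]
All $o(\cdot)$ terms below refer to $\min(m,K)\to\infty$ and are uniform in $\mu$. Note that $R^2/t_0=o(v)$ and $\lambda R^2=o(m)$.

\emph{Step 1: the stopping rule.} Let $\kappa=(9R^2-1)/\omega(3R)$, which is positive and $o(1)$. By \eqref{eq:wr}, the function $z^2-1-\kappa\omega(z)$ is positive on $[1,3R)$ and vanishes at $3R$. It is negative at $0$, and its largest zero in $(0,1)$ is $z_*=1-o(1)$. Define
\[
w(z)=z^2-1-\kappa\omega(|z|)\quad\text{on the band } z_*<|z|<3R,
\]
and $w=0$ elsewhere. By \eqref{eq:wr} and \eqref{eq:om},
\begin{equation}\label{eq:w}
w\le9R^2,\qquad w(z)\le(z^2-1)_++o(1),\qquad w(z)=(1+o(1))z^2\ \text{ for }R\le|z|\le2R .
\end{equation}
At time $t_0$, continue with probability $\lambda w(z_{t_0})/t_0=o(1)$, and otherwise set $\tau=t_0$. After continuing, let $\tau$ be the first time at which $z_t$ leaves the band or $t=t_1$. The ensemble size is $M=\lceil\tau\rceil$. We claim that
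\begin{equation}\label{eq:surv}
\PP(\tau>t\mid z_t)=\lambda w(z_t)/t\qquad(t_0\le t<t_1).
\end{equation}
The law of the path up to $t$ given $z_t$ does not depend on $\theta$, so take $\theta=0$. Then $\zeta_x=z_{te^{-x}}$ is an Ornstein--Uhlenbeck process with generator $\cL-1$, by reversibility. Since $\cL w=0$ in the band, $e^xw(\zeta_x)$ is a martingale until $\zeta$ leaves the band, where $w$ vanishes. Optional stopping at $x=\ln(t/t_0)$ gives
\[
w(z_t)=\frac t{t_0}\,\E\big[w(z_{t_0})\1\{z\text{ stays in the band on }[t_0,t]\}\mid z_t\big],
\]
which is \eqref{eq:surv}.

\emph{Step 2: the mean size.} Put $s=|\theta|\sqrt t$. By \eqref{eq:w} and $\E(g^2-1)_+=2\varphi(1)$, we have $\E w(z_t)\le2\varphi(1)+o(1)+2s+s^2$. For $s>6R$, Chebyshev's inequality gives instead $\E w(z_t)\le36R^2/s^2$. Integrating \eqref{eq:surv},
\[
\E M\le t_0+1+\lambda\big[(4\varphi(1)+o(1))\ell+CR^2\big]=(1-\eta+o(1))m\le m .
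\]

\emph{Step 3: the target and its bias.} Fix a smooth nondecreasing $\psi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Let
\[
h(z)=|z|\psi(|z|/R),\qquad H_t=h(z_t)/\sqrt t,\qquad f=\tfrac12(zh'-h-h'').
\]
Then $\|H_t-|\theta|\|_2\le(2R+1)/\sqrt t$. The function $f$ is even and supported on $R\le|z|\le2R$, and $f(Ry)=\frac R2y^2\psi'(y)+O(1/R)$ for $y>0$. Gaussian integration by parts gives $\frac d{dt}\E H_t=t^{-3/2}\E f(z_t)$. With $\hat\nu$ the mean of the first $t_0$ half-sums, output
\[
T=\hat\nu+H_{t_0}+Z,\qquad Z=\int_{t_0}^\tau\frac{f(z_t)}{\lambda w(z_t)\sqrt t}\,dt .
\]
By \eqref{eq:surv}, $\E Z=\E H_{t_1}-\E H_{t_0}$. Hence
\[
|\E T-\mu^*|\le(2R+1)/\sqrt{t_1}\le\sqrt v\,e^{-\ell}.
\]

\emph{Step 4: the mean squared error.} We have $\|\hat\nu+H_{t_0}-\mu^*\|_2=o(\sqrt v)$. Put $k=|f|/w$ on the support of $f$ and $k=0$ elsewhere, so that $k\le C/R$. Write $Z=Z_1+Z_2$, where $Z_1$ is the integral over the times with $R/2\le|\theta|\sqrt t\le3R$.

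At all other times, $\E|f(z_t)|\le CRe^{-R^2/8}$. The absolute value of the integrand of $Z$, integrated up to time $t$, is at most $C\sqrt t/(\lambda R)$. Expand the square and apply \eqref{eq:surv} at the later of the two times. Since $\ell\le CR^4$,
\[
\E Z_2^2\le\frac C\lambda\,e^{-R^2/8}\int_{t_0}^{t_1}\frac{dt}t=o(1/\lambda).
\]

If $\theta=0$ then $Z_1=0$. Otherwise expand $Z_1^2$ over $t<t'$ and bound $\1\{\tau>t'\}$ by $\1\{\tau>t\}$. By the Markov property and \eqref{eq:surv}, this indicator can be replaced by $\lambda w(z_t)/t$. The substitution $|\theta|\sqrt t=Ry$ gives
\[
\E Z_1^2\le\frac8\lambda\iint_{1/2<y<y'<3}y^{-2}\,\E\big[|f(Ry+g)|\,k(Ry'+g')\big]\,dy\,dy',
\]
where $g,g'$ are standard normal with correlation $y/y'$. The right side does not involve $\theta$. As $R\to\infty$, we have $|f(Ry+g)|/R\to y^2\psi'(y)/2$ and $Rk(Ry'+g')\to\psi'(y')/2$, both boundedly. Since $\int\psi'=1$, the double integral tends to $1/8$.

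Thus $\E(T-\mu^*)^2\le(1+o(1))/\lambda\le v$, and the rule is feasible. Letting $\eta\to0$ completes the proof. \qed

\subsection{The Proof of Theorem \ref{thm:general}: Lower Bound}\label{app:lower}

Take $\sigma=1$ and a feasible rule with worst-case bias at most $\eps>0$. Embed the partial sums of the $Q^i$ in an $A$-dimensional Brownian motion $S_t$ with drift $\mu$, and let $z_t(a)=S_t(a)/\sqrt t$. Write $\PP_0$ for the law at $\mu=0$. For $u=e^{z^2/4}$ we have $\cL u=(\frac54-\frac{z^2}8)u\le C-u$. Lemma~\ref{lem:ito} therefore gives
\begin{equation}\label{eq:occ}
\E_0\int_0^Me^{z_t(a)^2/4}\,dt\le Cm\qquad\text{for every }a .
\end{equation}

Let $\delta$ range over the numbers $2^{-j}\sqrt v$, $j\ge0$, that are at least $8\eps$. If there are $J$ of them, then
\begin{equation}\label{eq:J}
\eps>2^{-J}\sqrt v/8 .
\end{equation}
It suffices to show that $J\le CK/\ln A$.

Under $\PP_\delta$, one uniformly chosen action has value $\pm\delta$ with a fair sign, and the others have value $0$. The mean of $\mu^*$ is $\delta/2$, so
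\begin{equation}\label{eq:sep}
\E_\delta T-\E_0T\ge\delta/2-2\eps\ge\delta/4,\qquad \E_0T^2\le v,\qquad\E_\delta T^2\le4v .
\end{equation}
The likelihood ratio is $\Lambda^\delta_t=A^{-1}\sum_a\cosh(\delta S_t(a))e^{-\delta^2t/2}$. Put
\[
n_\delta=\frac{\ln A}{32\delta^2},\qquad \alpha_\delta=\PP_0(M>n_\delta),\qquad\chi_\delta^2=\E_0\big(\Lambda^\delta_{M\wedge n_\delta}-1\big)^2 .
\]
By Cauchy--Schwarz, $\PP_\delta(M>n_\delta)\le\alpha_\delta+\sqrt{\alpha_\delta}\chi_\delta\le(\sqrt{\alpha_\delta}+\chi_\delta/2)^2$. Split the difference in \eqref{eq:sep} according to whether $M\le n_\delta$. This gives $\delta/4\le\sqrt v\,(2\chi_\delta+3\sqrt{\alpha_\delta})$. Squaring and summing,
\begin{equation}\label{eq:sum}
J\le Cv\sum_\delta\frac{\alpha_\delta+\chi_\delta^2}{\delta^2}.
\end{equation}

The event $M>n_\delta$ means $\delta^{-2}<32M/\ln A$. Summing a geometric series, $\sum_\delta\alpha_\delta/\delta^2\le Cm/\ln A$. For the other term, the It\^o isometry gives
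\[
\frac{\chi_\delta^2}{\delta^2}=\frac1{A^2}\sum_a\E_0\int_0^{M\wedge n_\delta}\sinh^2\big(sz_t(a)\big)e^{-s^2}\,dt,\qquad s=\delta\sqrt t .
\]
We have $\sinh^2(sz)\le s^2z^2e^{2s|z|}\le8s^2e^{8s^2}e^{z^2/4}$. For $t\le n_\delta$ we have $e^{8s^2}\le A^{1/4}$. At a fixed $t$, the sum of $s^2$ over the $\delta$ with $t\le n_\delta$ is at most $(\ln A)/24$. With \eqref{eq:occ},
\[
\sum_\delta\frac{\chi_\delta^2}{\delta^2}\le CA^{-3/4}(\ln A)\,m\le\frac{Cm}{\ln A}.
\]
Now \eqref{eq:sum} gives $J\le CK/\ln A$. \qed

\subsection{The Proof of Theorem \ref{thm:general}: Upper Bound}\label{app:upper}

Write a batch at level $l$ as $X=\mu+\delta_l\xi$. By \eqref{eq:subg} and Cauchy--Schwarz, conditionally on the past,
\begin{equation}\label{eq:xi}
\E e^{\lambda\xi(a)}\le e^{\lambda^2/2},\qquad \E e^{\lambda(\xi(a)-\xi(b))}\le e^{2\lambda^2}.
\end{equation}
For $j\ge-1$, with $\delta_{-1}=2\delta_0$, define
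\[
F_j=\ln\sum_ae^{-\Delta(a)/\delta_j},\qquad \rho_j(a)=e^{-\Delta(a)/\delta_j-F_j}.
\]
The sequence $F_j$ is nonincreasing and lies in $[0,\ln A]$. So the drops $d_j=F_{j-1}-F_j$ satisfy $\sum_{j\ge0}d_j\le\ln A$.

Let $k(l)$ be the least $k\ge0$ with $d_{l+k}\le4^k$, and put $E_l=4^{k(l)}\1\{k(l)\ge1\}$. If $k(l)\ge1$, then $j=l+k(l)-1$ satisfies $E_l=4\cdot4^{j-l}$ and $4^{j-l}<d_j$. Summing a geometric series for each $j$ gives
\begin{equation}\label{eq:E}
\sum_{l\ge0}E_l\le\frac{16}3\ln A .
\end{equation}
The next two lemmas hold conditionally on everything that precedes the calls they describe.

\begin{lemma}\label{lem:select}
The output $b$ of $\textsc{Select}(l)$ has the following properties.
\begin{itemize}
\item[(i)] $\E(\Delta(b)/\delta_l)^4\le C(1+E_l)^2$.
\item[(ii)] If $l'\ge l$ and $F_l-F_{l'+1}\le1/50$, then $\PP(\Delta(b)\le\delta_{l'})\ge1/2$.
\end{itemize}
\end{lemma}

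\begin{proof}
Put $j=l+k$. Given the first batch, $b_k$ has law proportional to $\rho_j(a)e^{2^k\xi(a)}$. By convexity of $1/x$ and \eqref{eq:xi},
\begin{equation}\label{eq:dom}
\PP(b_k=a)\le\rho_j(a)\sum_{a'}\rho_j(a')\,\E e^{2^k(\xi(a)-\xi(a'))}\le e^{2\cdot4^k}\rho_j(a).
\end{equation}

(i) Since $\sum_a\rho_j(a)e^{\Delta(a)/(2\delta_j)}=e^{d_j}$, we get $\E e^{\Delta(b_k)/(2\delta_j)}\le e^{2\cdot4^k+d_j}$. A variable $Y\ge0$ with $\E e^Y\le e^s$ has $\PP(Y>s+x)\le e^{-x}$, and hence $\|Y\|_4\le s+3$. For $k=k(l)$ this gives $\|\Delta(b_k)\|_4\le12\cdot2^k\delta_l$. Let $\xi'$ be the noise of the second batch. Comparing the winner with $b_k$,
\[
\frac{\Delta(b)}{\delta_l}\le\frac{\Delta(b_k)}{\delta_l}+8\cdot2^k+|\xi'(b_k)|+\sum_{i\ge0}\big(\xi'(b_i)-8\cdot2^i\big)_+ .
\]
The last two terms have $L^4$ norm at most $C$ by \eqref{eq:xi}. Since $4^{k(l)}\le1+E_l$, claim (i) follows.

(ii) We have $1/\delta_{l'+1}-1/\delta_l\ge1/\delta_{l'}$. Therefore
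\[
(1-e^{-1})\,\rho_l\{\Delta>\delta_{l'}\}\le\sum_a\rho_l(a)\big(1-e^{-\Delta(a)(1/\delta_{l'+1}-1/\delta_l)}\big)=1-e^{F_{l'+1}-F_l}\le\frac1{50}.
\]
By \eqref{eq:dom}, $\PP(\Delta(b_0)>\delta_{l'})<1/4$. If $\Delta(b_0)\le\delta_{l'}$, a candidate $i\ge1$ can win only if $\xi'(b_i)-\xi'(b_0)>8\cdot2^i-9$. The total probability of this is at most $\sum_{i\ge1}e^{-(8\cdot2^i-9)^2/8}<1/4$.
\end{proof}

\begin{lemma}\label{lem:duel}
Fix an action $a$ and put $x=\Delta(a)/\delta_l$. Run $b\gets\textsc{Select}(l)$ and then $\textsc{Duel}(a,b,l)$.
\begin{itemize}
\item[(i)] The duel reads at most $B_l$ batches. If $x\le1$, it reads at most two batches on average and rejects with probability at most $e^{-B_l}$.
\item[(ii)] $x^4\,\PP(\text{keep})\le C(1+E_l)^2$ and $x^2\,\PP(\text{keep})\le C(1+E_l)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:xi}, the noise of $X(b)-X(a)$ in round $j$ exceeds $y\delta_l$ in a given direction with probability at most $e^{-jy^2/8}$. If $x\le1$, round $j$ fails to keep $a$ with probability at most $e^{-2j}$. The last round has $j=B_l/2$, and the mean number of batches is at most $1+\sum_{j=2,4,8,\dots}je^{-j}<2$. This proves (i).

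For (ii) we may assume $x\ge20$. By Lemma~\ref{lem:select}(i), $\PP(\Delta(b)>\Delta(a)/2)\le C(1+E_l)^2/x^4$. Outside this event, keeping $a$ requires noise below $-x\delta_l/4$ in some round. This has probability at most $\sum_{j\ge1}e^{-jx^2/128}\le C/x^4$. The first bound follows, and the second uses $\PP(\text{keep})\le\PP(\text{keep})^{1/2}$.
\end{proof}

Now run the loop of Algorithm~\ref{alg} through all levels, ignoring $D$. Let $I_l$ indicate a replacement at level $l$, that is, an execution of line 7, and let $I_0=1$. Put $Y_0=X(a_0)$. For $l\ge1$, put $Y_l=X(a_l)-X(a_{l-1})$ if $I_l=1$, and $Y_l=0$ otherwise. Define
\[
u_l=\Delta(a_l)/\delta_l,\qquad x_l=\Delta(a_{l-1})/\delta_l=2u_{l-1},\qquad y_l=\E Y_l^2/\delta_l^2 .
\]

\begin{lemma}\label{lem:main}
If $L<\infty$ and $\sum_{l=1}^Le^{-B_l}\le\ln A$, then
\[
\sum_{l=0}^L\E u_l^2\le C\ln A,\qquad \sum_{l=1}^Ly_l\le C\ln A,\qquad \max_{l\le L}\E u_l^4\le C\ln^2A .
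\]
\end{lemma}

\begin{proof}
We first count the replacements. Split $\{0,\dots,L\}$ into at most $1+50\ln A$ intervals on which $\lfloor50F_l\rfloor$ is constant. Consider one interval, with last level $l_1$. Call a replacement at a level $l<l_1$ in it \emph{good} if $\Delta(a_l)\le\delta_{l_1-1}$. Line 7 uses a new call, so by Lemma~\ref{lem:select}(ii) each such replacement is good with conditional probability at least $1/2$.

Call a rejection at level $l$ \emph{false} if $x_l\le1$. After a good replacement, the next replacement before $l_1$, if there is one, comes from a false rejection. So the number of good replacements in the interval is at most one more than the number of false rejections in it. Level $l_1$ adds at most one replacement. By Lemma~\ref{lem:duel}(i),
\begin{equation}\label{eq:births}
\sum_l\E I_l\le3(1+50\ln A)+2\sum_le^{-B_l}\le C\ln A .
\end{equation}

Next let $U=\sum_l\E u_l^2$, which is finite. Lemmas~\ref{lem:select}(i) and~\ref{lem:duel}(ii) give a constant $C_1$ such that $\E[u_l^2I_l]\le C_1(\E I_l+E_l)$ and, for $l\ge1$,
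\[
\E[u_l^2(1-I_l)]\le\E\min\{x_l^2,C_1(1+E_l)\}\le\E\big[x_l^2\1\{x_l^2\le8C_1\}\big]+\tfrac18\E x_l^2+C_1E_l .
\]
Between replacements, $x_l$ doubles at each level. Hence $\sum_lx_l^2\1\{x_l^2\le8C_1\}\le\frac{32}3C_1\sum_lI_l$. Also $\frac18\sum_l\E x_l^2\le U/2$. Summing over $l$ and using \eqref{eq:E} and \eqref{eq:births}, we obtain $U\le U/2+C\ln A$. This is the first bound.

The batch in line 8 is new, so \eqref{eq:xi} gives $y_l\le\E u_l^2+\E x_l^2+4\E I_l$. By Lemma~\ref{lem:duel}(i), $\E I_l\le\E x_l^2+e^{-B_l}$. Therefore
\begin{equation}\label{eq:y}
y_l\le\E u_l^2+20\,\E u_{l-1}^2+4e^{-B_l},
\end{equation}
which gives the second bound. Finally, the fourth-moment bounds in Lemmas~\ref{lem:select} and~\ref{lem:duel} give $\E u_l^4\le C(1+E_l)^2\le C\ln^2A$.
\end{proof}

The algorithm outputs $T=Y_0+\sum_{l=1}^L\1\{D\ge l\}Y_l/p_l$, where $D$ is independent of the process above. For finite $L$, the expectations telescope:
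\begin{equation}\label{eq:tel}
\E T=\sum_{l=0}^L\E Y_l=\mu^*-\delta_L\E u_L .
\end{equation}
Suppose that $p_{l+1}\le p_l/4$ for all $l$. For $1\le l\le j$, the product of the $l$-th and $j$-th terms of $T$ has mean $\E[Y_lY_j]/p_l$. This is at most $2^{l-j}\|Y_l\|_2\|Y_j\|_2/\sqrt{p_lp_j}$. Since $\sum_j2^{-|j-l|}\le3$,
\begin{equation}\label{eq:mse}
\E(T-\mu^*)^2\le2\delta_0^2(1+\E u_0^2)+6\sum_{l=1}^L\frac{\delta_l^2y_l}{p_l}.
\end{equation}

It remains to choose the parameters. Given $L\ge1$, let every $B_l$ equal $B$, the least power of two that is at least $\max(2,L/\ln A)$. Then $Le^{-B}\le L/B\le\ln A$, so Lemma~\ref{lem:main} applies.

Let $c_l$ be the mean number of batches read at level $l$. At most five of them are read outside the duel. If $B=2$, then $c_l\le7$. Otherwise $B<2L/\ln A$, and Lemma~\ref{lem:duel}(i) gives $c_l\le7+B\,\E x_l^2$. In both cases $\sum_{l=1}^Lc_l\le C_2L$ for a constant $C_2\ge7$. Take
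\[
n_0=\lfloor m/4\rfloor\ge m/8,\qquad p_l=\frac{4^{-l}}{C_2L}.
\]
Then $\E M=3n_0+\sum_lp_ln_lc_l\le4n_0\le m$. By \eqref{eq:mse} and Lemma~\ref{lem:main}, there is a constant $C_3$ with
\[
\max\big\{\E(T-\mu^*)^2,\ \delta_0^2\,\E u_L^2\big\}\le C_3\,\sigma^2L\ln A/m .
\]
For $K\ge C_3\ln A$, choose $L=\lfloor K/(C_3\ln A)\rfloor\ge K/(2C_3\ln A)$. The right side is then at most $v$, so the rule is feasible. By \eqref{eq:tel}, $0\le\mu^*-\E T\le2^{-L}\sqrt v$. \qed

\subsection{The Proof of Theorem \ref{thm:exact}}\label{app:exact}

Use Algorithm~\ref{alg} with $n_0=1$ and $L=\infty$. Let $B_l$ be the least power of two that is at least $4\ln(l+1)$. Set $p_l=c_\eta4^{-l}l^{-1-\eta}$, where $c_\eta\sum_{l\ge1}l^{-1-\eta}(5+B_l)=1$. Level $l$ reads at most $5+B_l$ batches, so $\E M\le3+1$.

Since $\sum_le^{-B_l}\le\sum_{l\ge1}(l+1)^{-4}<\ln2$, Lemma~\ref{lem:main} holds for every finite number of levels. It follows that $\sum_l\E|Y_l|<\infty$ and $\delta_l\E u_l\to0$. Passing to the limit in \eqref{eq:tel} gives $\E T=\mu^*$. By \eqref{eq:mse} and Fatou's lemma,
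\[
\operatorname{Var}T\le C_\eta\sigma^2\Big(\ln A+\sum_{l\ge1}l^{1+\eta}y_l\Big).
\]
Either $u_l=0$ or $u_l\ge\Delta_{\min}/\delta_l$. So the fourth-moment bound gives $\E u_l^2\le C\delta_l^2\ln^2A/\Delta_{\min}^2$. Put $l_*=\lceil\log_4(e+\sigma^2\ln A/\Delta_{\min}^2)\rceil$. By \eqref{eq:y},
\[
y_l\le C\,4^{l_*-l}\ln A+4(l+1)^{-4}.
\]
Use this for $l>l_*$, and use $\sum_ly_l\le C\ln A$ for $l\le l_*$. Then $\sum_ll^{1+\eta}y_l\le Cl_*^{1+\eta}\ln A$, which proves the theorem. \qed

\medskip
To see that the power cannot be below one, take an unbiased rule with $\E M\le m$ throughout $\cG$. Suppose that its variance is at most $v$ whenever $\Delta_{\min}\ge\Delta$. The argument of Appendix~\ref{app:lower}, restricted to the scales $\delta\in[\Delta,\sqrt v]$, uses only such instances. It gives $\log_2(\sqrt v/\Delta)\le Cmv/(\sigma^2\ln A)$. Applying this with $v$ increased to at least $\sigma^2$ shows that $v$ must grow at least in proportion to $\ln(1/\Delta)$ as $\Delta\to0$.

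\subsection{The Proof of Proposition \ref{prop:open}}\label{app:open}

We keep the notation of Appendix~\ref{app:lower}, with $\sigma=1$. At a deterministic time $t$,
\begin{equation}\label{eq:chi}
\E_0(\Lambda_t^\delta-1)^2=\big(\cosh(\delta^2t)-1\big)/A .
\end{equation}

(i) Take $\delta=1/(4N\sqrt v)$, so that $N\delta^2\le1$. The output is determined by time $N$. By \eqref{eq:chi},
\[
\delta/2-2\eps\le\E_0[T(\Lambda_N^\delta-1)]\le\sqrt v\,N\delta^2=\delta/4 .
\]
Hence $\eps\ge\delta/8$.

(ii) Appendix~\ref{app:lower} shows that $\eps>0$. Use its $J$ scales, where we may assume $J\ge2$, but now put $n_\delta=\ln J/(2\delta^2)$. The probability $\alpha_\delta=\PP(M>n_\delta)$ is the same under every $\mu$. Divide the first inequality of \eqref{eq:sep} by $\delta$ and sum:
\[
\frac J4\le\E_0\Big[T\sum_\delta\1\{M\le n_\delta\}\frac{\Lambda_M^\delta-1}\delta\Big]+3\sqrt v\sum_\delta\frac{\sqrt{\alpha_\delta}}\delta .
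\]
Condition on $M=t$, which does not change the law of $S$, and write $s=\delta\sqrt t$. By \eqref{eq:chi}, the inner sum has $L^2$ norm at most
\[
\sqrt t\sum_{\delta:\,s^2\le(\ln J)/2}se^{s^2/2}\le\sqrt{2t\ln J}\,J^{1/4}.
\]
So the first term is at most $\sqrt{2K\ln J}\,J^{1/4}$. As before, $\sum_\delta\alpha_\delta/\delta^2\le Cm/\ln J$. By Cauchy--Schwarz, the second term is at most $C\sqrt{KJ/\ln J}$, and this also bounds the first. Thus $J\ln J\le CK$, and so $J\le CK/\ln K$. The claim follows from \eqref{eq:J}. \qed

\end{document}
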